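# ON MINIMAX ERRORS OF RECURSIVE ESTIMATES OF THE OPTIMAL AVERAGE COST OF SIMULATED MARKOV CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal average cost of a Markov control process with a Borel state space, finitely many actions and known bounded costs is estimated from $n$ simulated transitions, whose starting points are chosen sequentially. Assume Dobrushin's ergodicity condition, and that the transition laws are uniformly absolutely continuous with respect to a probability measure which can be sampled; a bounded density suffices. Then a recursive estimator has error $n^{-1/2+o(1)}$, in any dimension and without smoothness. Already on the unit interval with two actions, a power of $n$ is lost without uniform absolute continuity, and even for bounded densities the factor $n^{o(1)}$ exceeds every power of $\log n$. A single controlled path does not give the exponent $1/2$, even for Hölder densities.

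**1. Introduction.** Let $\{x_t,\ t=0,1,\ldots\}$ be a Markov control process with state space $X$, finite action set $A$, known cost function $c(x,a)\in[0,1]$, and unknown transition law $Q(\cdot|x,a)$. Let $g$ be its optimal long-run average cost. We estimate $g$ from $n$ *draws*. A draw is an observation either from $Q(\cdot|x,a)$, at a pair $(x,a)$ chosen in the light of the earlier draws, or from a fixed probability measure $\nu$ on $X$. The difficulty of the problem over a class $\mathscr M$ of models is measured by the *minimax error*

$$r_n(\mathscr M):=\inf_{\hat g}\ \sup_{(c,Q)\in\mathscr M}\mathrm E|\hat g-g|, \tag{1.1}$$

where $\hat g$ ranges over the randomized estimators which make at most $n$ draws.

Hernández-Lerma [11] proved that the integrated square errors of recursive kernel estimates of a transition density tend to zero. His hypotheses on the transitions are Dobrushin's ergodicity condition, a bound on the density, and Lipschitz continuity. He points out that the first of these is also used for control processes, where estimates of the transition law serve to approximate the optimal cost and an optimal policy [10]. The accuracy of such estimates deteriorates with the dimension of $X$.

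In this paper we show that, when transitions can be simulated, the first two hypotheses alone give

$$r_n(\mathscr M)\le n^{-1/2+o(1)}, \tag{1.2}$$

the density being taken with respect to $\nu$. Thus $g$ can be estimated with the same exponent as the mean of a random variable. The state space is arbitrary, and the ergodicity coefficient is any number below one. The bound on the density can be weakened to uniform absolute continuity, and for the classes of Section 2 this condition is also necessary (Theorem 3.2). The constants in (1.2) are very large, and we do not determine the exact order of the factor $n^{o(1)}$.

For finite state spaces, the optimal number of draws for finding an $\varepsilon$-optimal policy is proportional to $|X|\varepsilon^{-2}$, up to logarithms [18]. Work on general state spaces mostly concerns discounted costs, which our upper bounds also cover. Rust's random grids [16] give a dimension-free exponent, but require a Lipschitz density whose values are known. Fitted value iteration under a density bound [14] requires a function class which approximates the iterates.

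Without regularity assumptions, Kearns, Mansour and Ng [12] use $\varepsilon^{-O(\log(1/\varepsilon))}$ draws. Beck, Jentzen, Kleinberg and Kruse [1], whose method is the closest to ours, reduce this to a power of $1/\varepsilon$ which depends on the discount factor and on $|A|$. Other results give exponents depending on the near-optimal part of the planning tree [8], the exponent 4 for entropy-regularized problems [7], and exponents arbitrarily close to 2 for a *fixed* number of nested expectations [17].

In the other direction, the lower bounds of [3] and [12] exclude the exponent 2 only when the discount factor is large relative to $|A|^{-1/2}$. Our lower bound applies to two actions and every positive ergodicity coefficient.

The assumptions are introduced in Section 2. Section 3 contains the estimator and the main results, and Section 4 contains the proofs.

NOTATION. We put $Z:=X\times A$ and $Qv(z):=\int v(y)Q(dy|z)$. The variation norm of a measure is $\|\cdot\|$, and $\mathrm{sp}(v):=\sup v-\inf v$. The Euclidean norm of a vector is $|\cdot|$. Empty sums are zero, and $0/0=0$.

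**2. Preliminaries.** Let $X$ be a Borel space, $2\le|A|<\infty$, and let $c\colon Z\to[0,1]$ be measurable. Fix $\alpha\in(0,1)$ and a nondecreasing function $\omega\colon[0,\infty)\to[0,\infty)$. We denote by $\mathscr M(\alpha,\omega)$ the class of models $(c,Q)$ which satisfy

ASSUMPTION 2.1. (a) $\|Q(\cdot|z)-Q(\cdot|z')\|\le2\alpha$ for all $z,z'\in Z$.

(b) $Q(\Gamma|z)\le\omega(\nu(\Gamma))$ for all $z\in Z$ and all Borel sets $\Gamma\subset X$.

If $\omega(0+)=0$, then (b) says that the transition laws are *uniformly absolutely continuous* with respect to $\nu$. This holds in each of the following cases.

(i) $Q$ has a $\nu$-density bounded by $\bar q$. Take $\omega(u)=\bar qu$.

(ii) $X=\mathbf R^d$, the Lebesgue densities are bounded by a constant as in [11], and the laws $Q(\cdot|z)$ form a tight family. Take $\nu$ to be standard normal.

(iii) $X$ is compact metric and $Q(\Gamma|\cdot)$ is continuous for each Borel $\Gamma$. Take $\nu=\sum_{i\ge1}2^{-i}Q(\cdot|z_i)$ with $\{z_i\}$ dense in $Z$, and apply Dini's theorem to sets decreasing to a $\nu$-null set.

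Put $Tv(x):=\min_a[c(x,a)+Qv(x,a)]$ and $B:=1/(1-\alpha)$. The following facts are standard; see [10], Chapter 3.

LEMMA 2.2. *Under Assumption* 2.1 (a), *$\mathrm{sp}(Tv-Tv')\le\alpha\,\mathrm{sp}(v-v')$ for bounded measurable $v,v'$. The optimal average cost $g$ does not depend on the initial state, and there is a measurable $h$ with $0\le h\le B$ and $Th=g+h$.*

**3. Recursive estimation.** We estimate $h$ by *routines*. A routine $U$ is a procedure which, given a point $x$ of $X$ (or of $Z$), makes at most $N(U)$ draws and returns a bounded random number $U(x)$. Every call uses fresh draws. We write $\bar U(x):=\mathrm EU(x)$. If earlier draws were used to construct $U$, such expectations are conditional on them. For a routine $G$ on $Z$, put

$$(\mathsf MG)(x):=\min_a[c(x,a)+G(x,a)].$$

Fix $\delta,\rho\in(0,1]$, an integer $L\ge3$, and $z_0\in Z$. Let $p:=2+\delta$, $S:=4/\delta$ and $\varepsilon_j:=B2^{-j}$. Let $J$ be the least positive integer with $144S|A|2^{-\delta J/2}\le1$, and put

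$$R_0:=\lceil2176S|A|B^2\rceil,\qquad R_1:=\lceil\rho^{-2}\rceil,\qquad R_2:=\lceil4L^7\rho^{-4}\rceil.$$

Let $\lambda$ be the product of $\nu$ and the uniform law on $A$, and let $\|\cdot\|_\lambda$ be the norm of $L_2(\lambda)$.

Set $U_j:=0$ for $j\le0$. Given routines $U_j$, $j\le k$, and an integer $l\ge k$, define the multilevel Monte Carlo routine (cf. [6], [9])

$$G_{k,l}(z):=\sum_{j=1}^k\frac1{m_j}\sum_{i=1}^{m_j}[U_j(y_{ji})-U_{j-1}(y_{ji})],\qquad m_j:=\lceil2^{(2+\delta/2)(l-j)}\rceil, \tag{3.1}$$

where the $y_{ji}$ are independent draws from $Q(\cdot|z)$.

We construct $U_1,\ldots,U_L$ in turn, together with a set $D$ of indices, initially empty. Stage $l$ has four steps.

*Step* 1. Put $V_0:=U_{l-1}$ and $V_{i+1}:=\mathsf MH_i$, where $H_i(z)$ is the average of $R_0$ independent copies of

$$G_{l-1,l}(z)+V_i(y)-U_{l-1}(y),\qquad y\sim Q(\cdot|z). \tag{3.2}$$

Let $V:=V_{i_0}$ with $i_0:=\lceil3B\rceil+1$.

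*Step* 2. Put $W_l:=(V-U_{l-J})/(4\varepsilon_{l-J})$ and

$$F_l(z):=W_l(y)-W_l(y'),\qquad y\sim Q(\cdot|z),\quad y'\sim Q(\cdot|z_0).$$

Write $f_l:=\bar F_l$.

*Step* 3. For $i,j\in D\cup\{l\}$, estimate $\int f_if_j\,d\lambda$ by averaging $R_2$ independent copies of $F_i(z)F_j(z)$. Here $z\sim\lambda$, and the two factors are separate calls. Use these values to estimate the quadratic function

$$\beta\mapsto\Big\|f_l-\sum_{i\in D}\beta_if_i\Big\|_\lambda^2,\qquad|\beta|\le1. \tag{3.3}$$

If the minimum of the estimated function is at most $2\rho^2$, let $\beta$ be a minimizer. Otherwise add $l$ to $D$, and put $\beta_l:=1$ and $\beta_i:=0$ for $i\ne l$.

*Step* 4. Let $\hat F(z)$ be the average of $R_1$ independent copies of $\sum_{i\in D}\beta_iF_i(z)$, projected onto $[-1,1]$. Put

$$U_l:=\mathsf M\big(G_{l-J,l}+4\varepsilon_{l-J}\hat F\big). \tag{3.4}$$

After stage $L$, put $U'_j:=\mathsf MG_{j+1,j+1+J}$ for $1\le j<L$, and $U'_j:=0$ for $j\le0$. Define $G'$ from these routines by (3.1). The estimate of $g$ is

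$$\hat g:=G'_{L-1,L+J}(z_0)-G_{L,L+J}(z_0). \tag{3.5}$$

Step 1 is a multilevel value iteration of the kind studied in [1]. It reduces the error by a fixed factor, but multiplies the number of draws by a large constant, so taking $U_l=V$ would give a large exponent. In (3.4) the last $J$ levels are replaced by a combination of stored remainders. The large constant is then carried forward only when $D$ grows, and by compactness this happens a bounded number of times. The test in Step 3 is modelled on the approximate linear dependence test of [5]. Bellman residuals are used as basis functions in [15].

THEOREM 3.1. *Suppose that $\omega(0+)=0$, and let $0<\delta\le1$. There is a constant $C$, depending only on $\alpha$, $|A|$, $\omega$ and $\delta$, such that the following hold for all $n\ge1$.*

(a) *$r_n(\mathscr M(\alpha,\omega))\le Cn^{-1/2+\delta}$.*

(b) *For every model in $\mathscr M(\alpha,\omega)$, with probability at least $3/4$, at most $n$ preliminary draws yield a randomized stationary policy which makes at most $n$ draws per decision and has average cost at most $g+Cn^{-1/2+\delta}$.*

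(c) *If $\omega(u)=\bar qu$ with $\bar q\ge1$, one can take $\log C\le(|A|/\delta)^{C_0/\delta}B^2\bar q^4$, where $C_0$ is an absolute constant.*

Remark. Discounted problems need no ergodicity assumption. Let $Q$ satisfy Assumption 2.1 (b), let $v$ be its optimal $\alpha$-discounted cost, and let $\delta_x$ be the unit mass at a given state $x$. The law $\alpha Q+(1-\alpha)\delta_x$ satisfies Assumption 2.1 with the measure $(\nu+\delta_x)/2$ and the function $\omega(2u)+2u$. Its optimality equation is solved by $h=v$ and $g=(1-\alpha)v(x)$. Thus, if $\omega(0+)=0$, the bound in (a) holds for $v(x)$, with another constant.

The next result gives the converse.

THEOREM 3.2. *Let $X=[0,1]$, let $\nu$ be Lebesgue measure, and suppose that $|A|=2$ and $\omega(u)\ge4u$. Write $r_n:=r_n(\mathscr M(\alpha,\omega))$. There is an absolute constant $\kappa>0$ such that the following hold.*

(a) *$r_n\ge n^{-1/2}\exp\{\kappa(\log n)^{1/3}\}$ for all large $n$.*

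(b) *If $\theta:=\min\{\alpha,\omega(0+)/2,1/2\}>0$, then $r_n\ge n^{-1/2+\kappa\theta^2}$ for all large $n$.*

(c) *Consequently, $r_n=n^{-1/2+o(1)}$ if and only if $\omega(0+)=0$.*

If uniformity over models is not required, one need not know $\nu$ or $\omega$, and it is enough to be able to return to states already seen.

THEOREM 3.3. *Fix $x_0\in X$, $\alpha\in(0,1)$ and $\delta\in(0,1]$. There are estimators $\hat g_n$, using at most $n$ transitions, each started at $x_0$ or at a previously generated state, with the following property. For every model which satisfies Assumption* 2.1 *with some $\nu$ and some $\omega$ such that $\omega(0+)=0$,*

$$n^{1/2-\delta}(\hat g_n-g)\to0\quad\text{in probability}.$$

Finally, the possibility of restarting is essential. The case $s=1$ below corresponds to the Lipschitz assumptions of [11].

THEOREM 3.4. *Let $X=[0,1]^d$, $|A|=2$ and $s>0$. Consider the models satisfying Assumption* 2.1 (a) *whose Lebesgue density $q$ lies in $[1/2,3/2]$, with $q-1$ in the unit Hölder ball of order $s$ in $(x,y)$ for each action. Suppose that only one path $x_0,a_0,\ldots,x_n$ is observed, with $x_0$ uniform. For some $\kappa=\kappa(s,d)>0$ and all large $n$, every choice of policy and estimator has maximal error*

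$$\sup\mathrm E|\hat g-g|\ge\kappa\,n^{-s/(2s+d)}/\log n.$$

**4. Proofs.** For a routine or a bounded function $U$ on $X$, put

$$[U]:=\sup_z\Big(\int\mathrm EU(y)^2\,Q(dy|z)\Big)^{1/2},\qquad[U]_\infty:=\sup_x\big(\mathrm EU(x)^2\big)^{1/2}.$$

Both satisfy the triangle inequality, and $|Q\bar U|\le[U]\le[U]_\infty$. Since $h$ matters only up to a constant, we measure errors by

$$\mathrm{err}(U):=\min_{b\in\mathbf R}[U-h-b],\qquad\mathrm{err}_\infty(U):=\min_{b\in\mathbf R}[U-h-b]_\infty.$$

LEMMA 4.1. (a) *$\mathrm{err}_\infty(T\bar U)\le\min\{\mathrm{err}(U),\ \alpha\,\mathrm{err}_\infty(U)\}$.*

(b) *If $G$ has mean $Q\bar U$ and variance at most $\sigma^2$ at every $z$, then $[\mathsf MG-T\bar U]_\infty\le|A|^{1/2}\sigma$.*

Proof. For every constant $b$,

$$|T\bar U-h-g-b|\le\sup_z|Q(\bar U-h-b)(z)|\le[U-h-b]. \tag{4.1}$$

Also, by Lemma 2.2,

$$\mathrm{err}_\infty(T\bar U)=\tfrac12\mathrm{sp}(T\bar U-Th)\le\tfrac\alpha2\mathrm{sp}(\bar U-h)\le\alpha\,\mathrm{err}_\infty(U).$$

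This proves (a). Part (b) follows from $(\mathsf MG-T\bar U)^2(x)\le\sum_a(G-Q\bar U)^2(x,a)$. ∎

Call $(U_j)_{j\le k}$ a *ladder of height $k$ and weight $M\ge1$* if $U_j=0$ for $j\le0$ and

$$\mathrm{err}(U_j)\le\varepsilon_j,\qquad N(U_j)\le M2^{pj}\qquad(j\le k).$$

For $j\le0$ these inequalities are automatic.

LEMMA 4.2. *For such a ladder and $l\ge k$, the routine $G_{k,l}$ has mean $Q\bar U_k$, and*

$$\mathrm{Var}\,G_{k,l}(z)\le9S2^{-\delta(l-k)/2}\varepsilon_l^2,\qquad N(G_{k,l})\le6S2^{-\delta(l-k)/2}M2^{pl}.$$

*In particular, for $l\ge k+J$,*

$$|A|\,\mathrm{Var}\,G_{k,l}(z)\le\varepsilon_l^2/16,\qquad|A|\,N(G_{k,l})\le M2^{pl}/2. \tag{4.2}$$

Proof. The means in (3.1) telescope. One term of level $j$ has variance at most $(\varepsilon_j+\varepsilon_{j-1})^2=9\cdot4^{l-j}\varepsilon_l^2$, and needs at most $3M2^{pj}$ draws. Level $j$ therefore contributes at most $9\varepsilon_l^22^{-\delta(l-j)/2}$ to the variance, and at most $6M2^{pl}2^{-\delta(l-j)/2}$ to the number of draws. Sum over $j\le k$, using $(1-2^{-\delta/2})^{-1}\le S$. ∎

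LEMMA 4.3. *If $(U_j)_{j\le l-1}$ is a ladder of weight $M$, then the routine $V$ of Step* 1 *satisfies*

$$\mathrm{err}(V)\le\varepsilon_l/4,\qquad N(V)\le K_0M2^{pl},\quad\text{where }K_0:=(9S|A|R_0)^{i_0}.$$

Proof. We have $\mathrm{err}(V_0)\le2\varepsilon_l$. If $\mathrm{err}(V_i)\le3\varepsilon_l$, then (3.2) has mean $Q\bar V_i$ and variance at most $(9S+25)\varepsilon_l^2\le34S\varepsilon_l^2$. Lemma 4.1 (b) then gives $[V_{i+1}-T\bar V_i]_\infty\le\varepsilon_l/(8B)$. By Lemma 4.1 (a) and induction,

$$\mathrm{err}_\infty(V_i)\le2\alpha^{i-1}\varepsilon_l+\varepsilon_l/8\le3\varepsilon_l\qquad(i\ge1).$$

The first claim follows because $\alpha^{i_0-1}\le e^{-3}<1/16$. The second follows by induction from

$$N(V_{i+1})\le|A|R_0\{N(V_i)+(6S+2)M2^{pl}\}.\qquad∎$$

The next lemma will bound the size of $D$. Let $\mathscr K$ be the set of functions $Qw$ with $w$ bounded and $[w]\le1$.

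LEMMA 4.4. *Suppose that $\omega(0+)=0$. Let $f_1,\ldots,f_k\in\mathscr K$ satisfy*

$$\Big\|f_j-\sum_{i<j}\beta_if_i\Big\|_\lambda\ge\rho\qquad\text{for all }j\le k\text{ and }|\beta|\le1.$$

*Then $k\le k_0$, where $k_0$ depends only on $\rho$ and $\omega$. If $\omega(u)=\bar qu$, one can take $k_0=3\bar q/\rho^2$.*

Proof. Let $q(y|z)$ be a jointly measurable $\nu$-density of $Q$, and put $\gamma(y):=\int q(y|z)\lambda(dz)$. If $[w]\le1$, then $w$ lies in the unit ball of $L_2(\gamma\,d\nu)$.

For $r>0$ define $Q_rw(z):=\int w\min\{q(\cdot|z),r\}\,d\nu$. As an operator from $L_2(\gamma\,d\nu)$ to $L_2(\lambda)$, it has squared Hilbert–Schmidt norm

$$\iint\frac{\min\{q,r\}^2}{\gamma}\,d\lambda\,d\nu\le r.$$

Since $\nu\{q(\cdot|z)>r\}\le1/r$, the Schwarz inequality gives $|Qw-Q_rw|\le\omega(1/r)^{1/2}$ when $[w]\le1$. Choose $r$ so that this is at most $\rho/8$.

At most $64r/\rho^2$ singular values of $Q_r$ exceed $\rho/8$. Hence $\mathscr K$ lies within $\rho/4$ of a subspace of dimension at most $64r/\rho^2$. The $f_j$ are $\rho$-separated, so their projections onto this subspace are $(\rho/2)$-separated points of its unit ball. Comparing volumes gives $k\le(1+4/\rho)^{64r/\rho^2}$.

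If $\omega(u)=\bar qu$, then $Q=Q_{\bar q}$. The map $\beta\mapsto\sum_i\beta_if_i$ is then a product of two operators with Hilbert–Schmidt norms at most $\sqrt{\bar q}$ and $\sqrt k$. Its singular values therefore satisfy $\sum_i\sigma_i\le\sqrt{\bar qk}$.

Consider the vectors $(e_j,f_j/\rho)$ in $\mathbf R^k\oplus L_2(\lambda)$, where $(e_j)$ is the standard basis. Each has squared distance at least 2 from the span of its predecessors, as is seen by treating $|\beta|\le1$ and $|\beta|>1$ separately. So their Gram determinant is at least $2^k$, and

$$k\log2\le\sum_i\log(1+\sigma_i^2/\rho^2)\le\sum_i\sigma_i/\rho\le\sqrt{\bar qk}/\rho.$$

Thus $k\le3\bar q/\rho^2$. ∎

LEMMA 4.5. *Suppose that Assumption* 2.1 *holds with $\omega(0+)=0$, and that*

$$\rho+4\omega(4|A|\rho)\le4^{-J-3}. \tag{4.3}$$

*Put $K:=24|A|R_1K_0$ and $C_1:=K^{k_0}(65K_0\rho^{-4}+2^{p(2J+1)})$.*

(a) *With probability at least $1-L^{-2}$, $(U_j)_{j\le L}$ is a ladder of weight $K^{k_0}$, and the whole construction, including* (3.5), *makes at most $C_1L^{10}2^{pL}$ draws.*

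(b) *With probability at least $1-2L^{-2}$, this holds and also $|\hat g-g|\le4L\varepsilon_L$.*

Proof. (a) Let $D_l$ be the set $D$ after stage $l$, with $D_0$ empty, and put $M_l:=K^{|D_l|}$. Call a stage *good* if all its inner products are estimated within $\rho^2/(2L)$. We show by induction that, if stages $1,\ldots,l$ are good, then $(U_j)_{j\le l}$ is a ladder of weight $M_l$.

Suppose that the first $l-1$ stages are good. By Lemma 4.3, $[W_l-b]\le1/2$ for some constant $b$. Moreover, $f_l=Qw$ with $w:=\bar W_l-Q\bar W_l(z_0)$. Hence

$$\mathrm EF_l(z)^2\le1,\qquad f_l\in\mathscr K,\qquad N(F_l)\le6K_0M_{l-1}2^{pl}. \tag{4.4}$$

The same holds for the earlier indices, so each product in Step 3 has second moment at most 1. By Chebyshev's inequality, the conditional probability that stage $l$ is not good is at most $L^2\cdot4L^2/(\rho^4R_2)\le L^{-3}$.

Suppose that it is good. Since $(1+\sum_i|\beta_i|)^2\le2L$, the function (3.3) is estimated within $\rho^2$ on the whole unit ball. So $l$ is added to $D$ only if (3.3) is everywhere at least $\rho^2$. In either case, the chosen $\beta$ satisfies $\|f_l-\sum_{i\in D_l}\beta_if_i\|_\lambda^2\le3\rho^2$.

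Before projection, $\hat F(z)$ has variance at most $|\beta|^2/R_1\le\rho^2$. Projection does not increase its distance to $f_l(z)\in[-1,1]$. Thus the function

$$\xi(x):=\mathrm E\max_a(\hat F-f_l)^2(x,a)$$

satisfies $\xi\le4$ and $\int\xi\,d\nu\le4|A|\rho^2$. It follows that $\nu\{\xi>\rho\}\le4|A|\rho$. By Assumption 2.1 (b) and (4.3), $Q\xi\le4^{-J-3}$ everywhere.

Now $Q\bar U_{l-J}+4\varepsilon_{l-J}f_l$ differs from $Q\bar V$ by a constant. Therefore (3.4), (4.2), and Lemmas 4.1 and 4.3 give

$$\mathrm{err}(U_l)\le\mathrm{err}(T\bar V)+\varepsilon_l/4+4\varepsilon_{l-J}2^{-J-3}\le\varepsilon_l.$$

For $i\in D_l$ we have $M_{i-1}\le M_l/K$. Hence, by (4.2) and (4.4),

$$N(U_l)\le\tfrac12M_{l-1}2^{pl}+6|A|R_1K_0\frac{M_l}K\sum_{i=1}^l2^{pi}\le M_l2^{pl}.$$

This completes the induction.

All stages are good with probability at least $1-L^{-2}$. In that case Lemma 4.4, applied to $(f_i)_{i\in D_L}$, gives $|D_L|\le k_0$. During the stages, draws are actually made only in Step 3, and their total number is at most

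$$13L^3R_2K_0K^{k_0}2^{pL}\le65K_0K^{k_0}\rho^{-4}L^{10}2^{pL}.$$

By (4.2) and Lemma 4.1, $[U'_j-T\bar U_{j+1}]_\infty\le\varepsilon_{j+1}$ for $1\le j<L$, and $(U'_j)$ is a ladder of height $L-1$ and weight $2^{p(J+1)}K^{k_0}$. So (3.5) needs at most $K^{k_0}2^{p(L+2J+1)}$ further draws. This proves (a).

(b) Condition on the stages, all of them good, and choose $b$ with $[U_L-h-b]\le\varepsilon_L$. By (4.1),

$$|\bar U'_{L-1}-h-g-b|\le2\varepsilon_L,\qquad|Q(\bar U_L-h-b)(z_0)|\le\varepsilon_L.$$

The mean of $\hat g$ is $Q(\bar U'_{L-1}-\bar U_L)(z_0)$, so its bias is at most $3\varepsilon_L$. By (4.2), its variance is at most $\varepsilon_L^2$. Thus $\mathrm E(\hat g-g)^2\le10\varepsilon_L^2$, and Markov's inequality gives (b). ∎

Proof of Theorem 3.1. (a) Fix $\rho$ satisfying (4.3). Let $m$ be the least odd integer with $m\ge4\log n$, and let $L\ge3$ be the largest integer with $C_1L^{10}2^{pL}\le n/m$. If there is no such $L$, then $\sqrt n=O(C_1)$, and (a) and (b) are trivial for a suitable $C$.

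Otherwise run the construction $m$ times independently. A run which would exceed $n/m$ draws is stopped and returns 0. Take the median of the results and project it onto $[0,1]$. Each run has error at most $4L\varepsilon_L$ with probability at least $3/4$. By Hoeffding's inequality and the maximality of $L$, the expected error is at most

$$4L\varepsilon_L+e^{-m/8}\le8BL\{C_1m(L+1)^{10}/n\}^{1/p}+n^{-1/2}.$$

Since $L\le\log_2n$ and $1/p\ge1/2-\delta/4$, this proves (a) with $C=(2/\delta)^{O(1)}BC_1$.

(b) Use one run, and suppose that the event of Lemma 4.5 (a) occurs. At a state $x$, choose an action $\hat a$ minimizing $c(x,a)+G_{L,L+J}(x,a)$. By (4.2), with $b$ as above,

$$\mathrm E\max_a|G_{L,L+J}-Qh-b|(x,a)\le2\varepsilon_L.$$

Hence $\mathrm E(c+Qh)(x,\hat a)\le g+h(x)+4\varepsilon_L$ for every $x$. Summing along the controlled path shows that the average cost is at most $g+4\varepsilon_L$.

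(c) We have $2^J\le2(576|A|/\delta)^{2/\delta}$, and we may take $\rho=4^{-J-3}/(1+16|A|\bar q)$. Then

$$k_0\le(|A|/\delta)^{O(1/\delta)}\bar q^3,\qquad\log K=O\{B\log(|A|B/\delta)+\log(1/\rho)\}.$$

Substitution in $C_1$ gives the bound. ∎

For Theorem 3.2 we need a lemma on random trees. It multiplies a loss of information over the layers, in the spirit of composition theorems for query complexity such as [2].

Fix integers $H,I\ge1$ and a number $t\in[0,1]$. Consider a finite tree with its root in layer $H+1$ and its leaves in layer 0. The children of each vertex lie in the next lower layer and are divided into two groups, indexed by $a=1,2$. Every vertex other than the root has a *type*, with a *score* $\varphi$ and a reference law $\pi$. Every vertex other than a leaf has two *parameters* $u_1,u_2$. They are specified as follows.

- A leaf has two possible types, with $\varphi=\pm1/2$, and $\pi$ is uniform.
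- In layers $1,\ldots,H$ there is a *null* type, with $\pi$-probability $1/2$ and $\varphi=u_1=u_2=0$. The other types are the triples $(j,\sigma_1,\sigma_2)$ with $1\le j\le I$ and $\sigma_a=\pm1$. Each has $\pi$-probability $1/(8I)$, and
$$u_a=\sigma_a2^{-j},\qquad\varphi=-\tfrac12\sigma_1\sigma_22^{j-I}.$$
- The root has $u_1=u_2=t$.

In all cases $|\varphi|\le1/2$ and $\int\varphi\,d\pi=0$. Types are generated downwards. Given the parent, the children are independent, and those in group $a$ have the law $(1+u_a\varphi)\pi$.

LEMMA 4.6. *Let a sequential randomized rule read the scores of at most $n$ leaves, and let $P_t$ be the law of its record. For an absolute constant $C_2\ge1$, the Kullback–Leibler divergence satisfies*

$$\mathrm{KL}(P_0,P_t)\le\tfrac14t^2n\,(C_24^{-I}/I)^H.$$

Proof. For a vertex $v$ other than the root, let $\ell_v$ be the likelihood of the scores read in its subtree, as a function of its type. Put

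$$\mu_v:=\int\varphi\ell_v\,d\pi\Big/\int\ell_v\,d\pi.$$

Then $|\mu_v|\le1/2$. For a leaf, $\mu_v^2$ is $1/4$ if the leaf has been read and 0 otherwise. We claim that, for $t=0$ and $v$ in layers $1,\ldots,H$, the final values satisfy

$$\mathrm E\mu_v^2\le C_24^{-I}I^{-1}\,\mathrm E\sum_w\mu_w^2, \tag{4.5}$$

where $w$ runs over the children of $v$.

Condition on the randomization of the rule and on all types outside the subtree of $v$. The rule is then deterministic on this subtree, and the law of the type of $v$ lies between $\pi/2$ and $3\pi/2$. At the price of a factor 3 in $C_2$, we may assume that this law is $\pi$. Let $P^0$ denote the law given that $v$ is null, and $P^j$ the law given that its type has first coordinate $j$.

The likelihood of a type of $v$, relative to the null type, is $\Lambda_1(u_1)\Lambda_2(u_2)$, where

$$\Lambda_a(u):=\prod_{w\text{ in group }a}(1+u\mu_w).$$

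Put

$$\Sigma_j:=\tfrac14\prod_{a=1}^2[\Lambda_a(2^{-j})+\Lambda_a(-2^{-j})],\qquad\Delta_j:=\tfrac14\prod_{a=1}^2[\Lambda_a(2^{-j})-\Lambda_a(-2^{-j})].$$

Then $|\Delta_j|\le\Sigma_j$. Relative to $P^0$, the record has density $\Sigma_j$ under $P^j$, and density $\Upsilon:=\frac12+\frac1{2I}\sum_j\Sigma_j$ under the mixture. Also $\mu_v=-2^{-I}(4I\Upsilon)^{-1}\sum_j2^j\Delta_j$. Therefore

$$\mathrm E\mu_v^2=\frac{4^{-I}}{16I^2}\,\mathrm E^0\Big[\Upsilon^{-1}\Big(\sum_j2^j\Delta_j\Big)^2\Big]. \tag{4.6}$$

Under $P^0$, $\mu_w$ is the posterior mean of the score of $w$, and hence a martingale starting at 0. Each reading changes at most one of these martingales, so they are orthogonal. Let $Y_a$ be their sum over group $a$, and let $R$ be the maximum over time of $(Y_1^2+Y_2^2+\sum_w\mu_w^2)^{1/2}$. By Doob's inequality,

$$\mathrm E^0R^2\le8\,\mathrm E^0\sum_w\mu_w^2\le16\,\mathrm E\sum_w\mu_w^2. \tag{4.7}$$

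Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, we have

$$|\log\Lambda_a(u)|\le2|u|R\qquad\text{if }|u|\le1\text{ and }|u|R\le1. \tag{4.8}$$

The same holds at earlier times, with the running maximum in place of $R$.

Split the sum in (4.6) into two parts. If $2^j\ge R$, then (4.8) gives $|\Delta_j|\le4e^44^{-j}R^2$. Since $\Upsilon\ge1/2$,

$$\Upsilon^{-1}\Big(\sum_{2^j\ge R}2^j\Delta_j\Big)^2\le2(8e^4R)^2.$$

For the remaining indices, the Schwarz inequality and $\sum_j\Sigma_j\le2I\Upsilon$ give

$$\mathrm E^0\Big[\Upsilon^{-1}\Big(\sum_{2^j<R}2^j\Delta_j\Big)^2\Big]\le2I\sum_j4^jP^j(R>2^j).$$

Until the running maximum exceeds $2^j$, we have $\Sigma_j\le e^4$ by (4.8). One reading multiplies $\Sigma_j$ by at most 2. Changing measure at the first passage time thus gives $P^j(R>2^j)\le2e^4P^0(R>2^j)$. As $\sum_{2^j<R}4^j\le2R^2$, the last display is at most $8e^4I\,\mathrm E^0R^2$. These two bounds, with (4.6) and (4.7), prove (4.5).

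Summing (4.5) over each layer, we obtain

$$\mathrm E\sum_{v\text{ in layer }H}\mu_v^2\le(C_24^{-I}/I)^H\,n/4.$$

Finally, $dP_t/dP_0=\prod_v(1+t\mu_v)$, the product being over layer $H$, and each such $\mu_v$ has mean zero under $P_0$. The lemma follows from $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. ∎

Proof of Theorem 3.2. Fix $H,I,t$ as above and any $\theta\in(0,1/2]$. Divide $[0,1]$ into intervals $X_0,\ldots,X_H$ of length $1/(2H+2)$ and an interval $X_{H+1}$ of length $1/2$.

Give the two halves of $X_0$ the scores $\pm1/2$. Put $c:=1/2-\varphi$ on $X_0$, and $c:=0$ elsewhere. Cut each of $X_1,\ldots,X_H$ into $m$ equal cells, where $8I$ divides $m$, and assign types to the cells in the exact proportions $\pi$. On $X_{H+1}$ put $u_1=u_2=t$.

From $X_0$ the process jumps to a uniform point of $X_{H+1}$. From $x\in X_i$ with $i\ge1$, under action $a$, it does the same with probability $1-\theta$. With probability $\theta$ it moves to $y\in X_{i-1}$, with density $1+u_a(x)\varphi(y)$ relative to the uniform law on $X_{i-1}$. Then Assumption 2.1 (a) holds with $\theta$ in place of $\alpha$, and

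$$q\le\max\{2,\ 3\theta(H+1)\},\qquad Q(\Gamma|z)\le2\nu(\Gamma)+\theta. \tag{4.9}$$

We first compute the optimal cost $g_t$. The index of the layer is a Markov chain which the actions do not affect. Its stationary law gives layer 0 a mass $\varpi\ge\theta^{H+1}/2$. The controller therefore maximizes the expected final score, given that the descent reaches $X_0$.

By backward induction, an action with parameter $u$ in layer $i$ has value $b_i+uv_i$, where $b_i$ does not depend on $t$, $v_1=1/4$, and

$$v_{i+1}=v_i\int\varphi\max\{u_1,u_2\}\,d\pi=v_i2^{-I}/8.$$

Here we used that $\sigma_1\sigma_2\max\{\sigma_1,\sigma_2\}$ has average $-1/2$. Thus $g_t=\varpi(1/2-b_{H+1}-tv_{H+1})$, whatever the assignment of types, and

$$g_0-g_t\ge\tfrac18t\theta\,(\theta2^{-I}/8)^H. \tag{4.10}$$

Now let the assignment be uniformly random, and consider an estimator making at most $n$ draws. It can be run on the tree of Lemma 4.6, with $n$ children in each group, as follows.

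Identify $X_{H+1}$ with the root. Answer a descending draw from a vertex under action $a$ by the next unused child in group $a$. If this child is a leaf, read its score and return a uniform point of the corresponding half of $X_0$. Otherwise return a uniform point of its layer, and identify the cell of that point with the child. A cell which the estimator uses without having received it in this way gets an independent tree of its own, with top type of law $\pi$. These extra trees do not depend on $t$, so they are part of the randomization.

At most $2n$ cells are met. In the actual model, given the types of the cells met so far, a descending draw hits one of them with probability $O(n/m)$. Otherwise its position is uniform over the remaining cells of the layer, and is independent of its type. The law of the type of each newly met cell is within $O(n/m)$ of the law used in the trees. So the actual and the simulated records differ by $O(n^2/m)$ in variation, which is negligible for large $m$.

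Take $I:=\lceil256C_2/\theta^2\rceil$, and suppose that $8^{IH}\le n$. Then $t:=\{(I4^I/C_2)^H/n\}^{1/2}$ is at most 1, and Lemma 4.6 gives $\mathrm{KL}(P_0,P_t)\le1/4$. By Pinsker's inequality, for large $m$ the actual records under $0$ and $t$ give every event probabilities differing by at most $1/2$. Hence, by (4.10), one of our models has

$$\mathrm E|\hat g-g|\ge(g_0-g_t)/4\ge\frac\theta{32}\,2^Hn^{-1/2}. \tag{4.11}$$

(a) Take $\theta=1/(H+1)$ and $H=\lfloor\kappa_1(\log n)^{1/3}\rfloor$. Then $I=O(H^2)$, so $8^{IH}\le n$ for a small absolute $\kappa_1>0$. By (4.9), $q\le3$, and $\theta\le\alpha$ for large $n$. The models thus belong to $\mathscr M(\alpha,\omega)$, and (4.11) gives (a).

(b) Take $\theta$ as in the statement and $H=\lfloor\log n/(I\log8)\rfloor$. The transition laws are absolutely continuous, and $2u+\theta\le\max\{4u,2\theta\}\le\omega(u)$ for $u>0$. By (4.9), the models again belong to the class. Since $2^H\ge n^{1/(3I)}/2$ and $I=O(\theta^{-2})$, (4.11) gives (b).

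(c) Combine (a), (b) and Theorem 3.1 (a). ∎

Proof of Theorem 3.3. Run the process from $x_0$ with uniformly random actions, and stop after $k\ge1$ steps with probability $2^{-k}$. Let $\nu^*$ be the law of the final state. A draw from $\nu^*$ uses two transitions on average.

By the Lebesgue decomposition, there is a Borel set $\Gamma_0$ with $\nu^*(\Gamma_0)=1$ on which $\nu\ll\nu^*$. Let $X^*$ be the set of states from which the process with uniformly random actions stays in $\Gamma_0$ at all times $t\ge1$, almost surely. This Borel set contains $x_0$, is closed under all actions, and has $\nu^*$-measure 1. For $z\in X^*\times A$,

$$Q(\Gamma|z)=Q(\Gamma\cap\Gamma_0|z)\le\omega(\nu(\Gamma\cap\Gamma_0)).$$

So the model restricted to $X^*$ has the same $g$, and satisfies Assumption 2.1 with $\nu^*$ and some $\omega^*$ such that $\omega^*(0+)=0$.

Put $L:=\lfloor(\log_2n)/(2+2\delta)\rfloor$. For $i=1,\ldots,L$, run the construction with $\nu^*$, $\rho=1/i$ and $z_0\in\{x_0\}\times A$, allowing each run $n/L$ transitions. Let $\hat g_n$ be the result of the completed run with the largest $i$, or 0 if there is none or $L<3$. Every transition starts at $x_0$ or at a state generated earlier.

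Condition (4.3) holds for $\omega^*$ and $\rho=1/i$ whenever $i$ is at least some $i^*$, which depends on the model. By Lemma 4.5, with probability at least $1-2/L$, all runs with $i\ge i^*$ would have error at most $4L\varepsilon_L$ if allowed to finish. Run $i^*$ needs $O(L^{10}2^{pL})=o(n/L)$ transitions in probability, so it is completed with probability tending to 1. Since $L\varepsilon_L=o(n^{-1/2+\delta})$, the theorem follows. ∎

Proof of Theorem 3.4. We reduce the problem to estimating an $L_1$-norm, and use the moment matching method of [13].

Fix a smooth $\chi\not\equiv0$, supported in one half of the cube, with $|\chi|\le1$ and $\int\chi=0$. In the other half place $m\asymp b^{-d}$ disjoint cubes of side $b:=n^{-1/(2s+d)}$. Let $\psi_i$ be a fixed smooth nonzero bump with values in $[0,1]$, rescaled to the $i$th cube. For $\eta_i\in[-1,1]$ and $\zeta:=\kappa_2b^s$, put

$$f:=\zeta\sum_i\eta_i\psi_i,\qquad q(y|x,a):=1+(-1)^af(x)\chi(y),\qquad c:=(1+\chi)/2.$$

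For small $\kappa_2>0$ and large $n$, these models belong to the class. With $\tau:=\frac12\int\chi^2$, the optimality equation is solved by

$$h=c-\tau|f|,\qquad g=\tfrac12-\tau\int|f|.$$

For every even $k\ge2$ there are two laws on $[-1,1]$ with the same first $k$ moments, whose first absolute moments differ by at least $\kappa_3/k$, where $\kappa_3>0$ is absolute ([4], Lemma 1; see also [13]). Take $k:=2\lceil\log_2n\rceil$, and let the $\eta_i$ be independent with one or the other of these laws. The means of $g$ under the two priors differ by at least a constant times $\zeta/k$. Its standard deviations are $O(\zeta m^{-1/2})=o(\zeta/k)$. It therefore suffices to show that the two laws of the path differ by $o(1)$ in variation.

Since $q\le3/2$, the Chernoff bound shows that, under any policy and with probability tending to 1, no small cube is visited more than $\bar n:=\lceil4nb^d\rceil$ times. A transition from cube $i$ can be generated from a random sign $\sigma$ with mean $\zeta\eta_i$, by drawing $y$ with density $1+(-1)^a\sigma\psi_i(x)\chi(y)$. So it is enough to compare the laws of $\bar n$ such signs for each cube.

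Given $\eta_i$, these signs have density $\prod_r(1+\zeta\eta_i\sigma_r)$ relative to uniform signs. Choose $\kappa_2$ so small that $\bar n\zeta^2\le1/4$. Expanding the product, we find that the squared $L_2$-distance between the two mixture densities is at most

$$4\sum_{j>k}\binom{\bar n}j\zeta^{2j}\le4\sum_{j>k}4^{-j}=O(n^{-4}).$$

Summed over the cubes, the variation distance is $O(mn^{-2})=o(1)$. ∎
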